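\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\zz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{Taylor Coefficients from Rank One Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Terj\'ek factors the first three Taylor coefficients of the minibatch loss of a homogeneous multilayer perceptron, taken along a layerwise scaled gradient step, into norms, soft ranks and cosines. We give a short proof that never forms the Hessian or the third derivative in parameter space and has no case analysis. Rank one perturbations cut the network into scalar factors, these factors fall into two complementary halves, and one second moment identity then evaluates every term. We also correct two slips in the printed statement and show that the same argument gives the coefficients of all orders.
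\end{abstract}

\section{Introduction}\label{intro}
Neural networks are often trained at the Edge of Stability \citep{Cohenetal2021}, where a quadratic model of the loss no longer explains the dynamics and the cubic term matters \citep{Damianetal2023}. For a multilayer perceptron (MLP) with a homogeneous activation, \citet[Theorem~6]{Terjek2025} computed the linear, quadratic and cubic terms along a step of layerwise scaled stochastic gradient descent (SGD) exactly. The answer consists of fourteen products of norms, soft ranks and cosines. Its proof runs through seven propositions. It builds the blocks of the second and third derivatives as tensors of orders four and six, distinguishes cases according to which layers coincide, contracts the blocks with gradients and factors the resulting terms one at a time.

We avoid these tensors by contracting first. A layerwise gradient is an average of rank one matrices, so it suffices to differentiate in rank one directions $u_s \otimes v_s$. Locally the network is a product of matrices, and such a direction cuts the product in two. Every term of the chain rule is therefore a product of scalars. These scalars can be collected into two halves so that $u_s$ and $v_s$ lie in opposite halves for every $s$. Each half is then an inner product of \emph{independent} random tensors, whose second moment is the inner product of their covariances. This one fact accounts for all fourteen products.

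Earlier work is reviewed in \S~\ref{related} and our results are summarized in \S~\ref{contribs}. In \S~\ref{main} we fix the setting, state the theorem and match it with the original formulas. Limitations are the subject of \S~\ref{conclusion}, and Appendix~\ref{proofs} contains the complete proof.

\subsection{Related work}\label{related}
The theorem and the quantities appearing in it are due to \citet{Terjek2025}, whose proof is the only one we know of. The passage from inner products to soft ranks and covariance cosines is carried out there term by term, and our Proposition~\ref{prop:halves} is the general form of that calculation. For unscaled SGD, the ratio of the second coefficient to the first is the kind of directional sharpness studied by \citet{Leeetal2023} and \citet{Andreyevetal2025}.

Our tools are standard. Treating a piecewise linear network as a linear network with fixed gates is a common device, used recently by \citet{Haasetal2026}. Layerwise formulas for the Hessian were given by \citet{Botevetal2017} and \citet{Singhetal2021}, among others, and differentiating along a direction instead of forming the Hessian is the idea behind the method of \citet{Pearlmutter1994}. \citet{Hardy2006} stressed that Fa\`a di Bruno's formula is simplest when all variables are kept distinct, since it is then a sum over set partitions with unit coefficients, and we follow this advice. \citet{Dyeretal2020} encoded contractions of derivative tensors by graphs. Our identity \eqref{eq:moment} is a form of the trace identity underlying kernel alignment \citep[Equation~1]{Kornblithetal2019}.

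\subsection{Contributions}\label{contribs}
We give
\begin{itemize}
\item a self-contained proof of the theorem from two short propositions, which treat all three orders and all patterns of coinciding layers together,
\item two corrections to its printed statement, with a counterexample for the one that is not a misprinted index, and
\item an extension to Taylor coefficients of arbitrary order.
\end{itemize}

\section{Taylor coefficients from rank one perturbations}\label{main}

The theorem concerns one arbitrary training step, so we omit the time index. Fix layer matrices $\theta_k \in \R^{m_k \times m_{k-1}}$ for $k \in [1:l+1] = \{1,\dots,l+1\}$, a width scale $m > 0$, the activation $\phi(s) = as + b \vert s \vert$, a loss function $\ell$ and a minibatch $(x_i,y_i)$, $i \in [1:n]$. The widths are arbitrary, which covers the pattern $m_k = (l-k+1)^r m$ of \citet{Terjek2025}.

\begin{definition}[Forward pass]
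For $i \in [1:n]$ and $k \in [1:l]$, let
\[
f_{0,i} = x_i, \quad
f_{k,i} = m_k^{-\frac{1}{2}} \phi\bigl( m^{\frac{1}{2}} \theta_k f_{k-1,i} \bigr), \quad
N_i = \theta_{l+1} f_{l,i}, \quad
\ell_i = \ell(N_i,y_i), \quad
\Ell = \frac{1}{n} \sum_{i=1}^n \ell_i.
\]
\end{definition}

We assume that $\ell(\cdot,y)$ is three times differentiable and that, unless $\phi$ is linear, no coordinate of a hidden preactivation $\theta_k f_{k-1,i}$ is zero. The original theorem makes the first assumption implicitly and the second explicitly.

\begin{definition}[Cross layer derivatives]
In the forward pass, add a shift $e_k \in \R^{m_k}$ to $\theta_k f_{k-1,i}$ for each $k \in [1:l+1]$. With all derivatives taken at $e = 0$, let
\begin{align*}
b_{k,i} &= \nabla_{e_k} \ell_i, &
h_{k_1,k_2,i} &= \partial_{e_{k_2}} \nabla_{e_{k_1}} \ell_i, \\
j_{k_1,k_2,i} &= (\partial_{e_{k_1}} f_{k_2,i})^*, &
z_{k_1,k_2,k_3,i} &= \partial_{e_{k_3}} \partial_{e_{k_2}} \nabla_{e_{k_1}} \ell_i.
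\end{align*}
\end{definition}
Here $^*$ is the transpose. In particular, $j_{k_1,k_2,i} = 0$ if $k_1 > k_2$.

Let $\nabla_k = \nabla_{\theta_k} \Ell$, viewed as a direction in parameter space supported on layer $k$. Given gradient scales $\xi = [\xi_k : k \in [1:l+1]]$, scaled SGD moves $\theta$ to $\theta - \eta \Xi \nabla$ with $\Xi \nabla = \sum_k \xi_k \nabla_k$. The $p$th Taylor coefficient is the factor $\partial^p \Ell[\Xi\nabla,\dots,\Xi\nabla]$ of $(-\eta)^p / p!$ in the expansion of $\Ell(\theta - \eta \Xi \nabla)$, where $\partial^p$ is the $p$th derivative in $\theta$ as a symmetric $p$-linear form.

A family of tensors $\alpha_i$, $i \in [1:n]$, has the Gram matrix $[\langle \alpha_i, \alpha_{i'} \rangle : i,i' \in [1:n]]$. We write $F_k$, $B_k$ and $J_{k_1,k_2}$ for those of $f_{k,i}$, $b_{k,i}$ and $j_{k_1,k_2,i}$. Entrywise products and powers are denoted by $\circ$, the entrywise $q$-norm by $\Vert \cdot \Vert_q$ and the Euclidean norm by $\Vert \cdot \Vert$.

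\begin{definition}[Soft rank and cosines]\label{def:cos}
For a Gram matrix $X$, and for tensors $X_1,\dots,X_q$ of equal shape with entries indexed by $\omega$, let
\[
R(X) = \frac{\tr(X)^2}{\tr(XX)}, \qquad
\rho(X) = \frac{\tr(\frac{1}{n} X)^{\frac{1}{2}}}{R(X)^{\frac{1}{4}}}, \qquad
\cos(X_1,\dots,X_q) = \frac{\sum_\omega X_{1,\omega} \cdots X_{q,\omega}}{\Vert X_1 \Vert_q \cdots \Vert X_q \Vert_q}.
\]
We set $\rho(0) = 0$, and a cosine with a zero argument is $0$.
\end{definition}

Let $i,i_1,\dots,i_p$ be independent and uniform on $[1:n]$, so that $\E$ is the average over these indices. The uncentered covariance of a random tensor $\alpha$ is $C(\alpha) = \E[\alpha \otimes \alpha]$. We identify a random scalar with the array of its $n^{p+1}$ values, which defines the cosine of two random scalars. Given layers $k_1 \leq \dots \leq k_p$, we abbreviate
\begin{gather}
\ff_s = f_{k_s-1,i}, \quad
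\bb_s = b_{k_s,i}, \quad
\jj_{rs} = j_{k_r,k_s-1,i}, \quad
\hh_{rs} = h_{k_r,k_s,i}, \quad
\zz = z_{k_1,k_2,k_3,i}, \notag \\
u_s = b_{k_s,i_s}, \qquad v_s = f_{k_s-1,i_s}. \label{eq:uv}
\end{gather}
Thus bold letters depend only on $i$, while $u_s$ and $v_s$ depend only on $i_s$. For $p \leq 3$, we attach two \emph{halves} $P_\pi$ and $Q_\pi$ to each partition $\pi$ of $[1:p]$:
\begin{equation}\label{eq:table}
\begin{array}{ccll}
\toprule
p & \pi & P_\pi & Q_\pi \\
\midrule
1 & 1 & \langle \bb_1, u_1 \rangle & \langle \ff_1, v_1 \rangle \\
\midrule
2 & 1|2 & \langle \hh_{12}, u_1 \otimes u_2 \rangle & \langle \ff_1 \otimes \ff_2, v_1 \otimes v_2 \rangle \\
  & 12 & \langle \ff_1 \otimes \bb_2, v_1 \otimes u_2 \rangle & \langle \jj_{12}, u_1 \otimes v_2 \rangle \\
\midrule
3 & 1|2|3 & \langle \zz, u_1 \otimes u_2 \otimes u_3 \rangle & \langle \ff_1 \otimes \ff_2 \otimes \ff_3, v_1 \otimes v_2 \otimes v_3 \rangle \\
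  & 13|2 & \langle \ff_1 \otimes \hh_{23}, v_1 \otimes u_2 \otimes u_3 \rangle & \langle \ff_2 \otimes \jj_{13}, v_2 \otimes u_1 \otimes v_3 \rangle \\
  & 12|3 & \langle \ff_1 \otimes \hh_{23}, v_1 \otimes u_2 \otimes u_3 \rangle & \langle \ff_3 \otimes \jj_{12}, v_3 \otimes u_1 \otimes v_2 \rangle \\
  & 1|23 & \langle \ff_2 \otimes \hh_{13}, v_2 \otimes u_1 \otimes u_3 \rangle & \langle \ff_1 \otimes \jj_{23}, v_1 \otimes u_2 \otimes v_3 \rangle \\
  & 123 & \langle \bb_3 \otimes \jj_{12}, u_3 \otimes u_1 \otimes v_2 \rangle & \langle \ff_1 \otimes \jj_{23}, v_1 \otimes u_2 \otimes v_3 \rangle \\
\bottomrule
\end{array}
\end{equation}
A half has the form $\langle \alpha, \beta \rangle$, where $\alpha = \alpha_1 \otimes \dots \otimes \alpha_q$ is a product of tensors depending only on $i$, and $\beta$ is a tensor product of exactly one of $u_s, v_s$ for each $s \in [1:p]$. The two halves in a row are \emph{complementary}: for each $s$, one contains $u_s$ and the other contains $v_s$.

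\begin{definition}[Weight of a half]
If $P = \langle \alpha, \beta \rangle$ is a half and $X_1,\dots,X_q$ are the Gram matrices of the factors $\alpha_1,\dots,\alpha_q$, let
\begin{equation}\label{eq:weight}
w(P) = \Bigl( \prod_{c=1}^q \rho(X_c^{\circ q})^{\frac{1}{q}} \Bigr)
\cos(X_1^{\circ 2},\dots,X_q^{\circ 2})^{\frac{1}{4}}
\cos(C(\alpha),C(\beta))^{\frac{1}{2}}.
\end{equation}
\end{definition}
Both cosines are nonnegative, the first because its arguments have nonnegative entries and the second because covariances are positive semidefinite.

\begin{theorem}[Taylor Coefficients, \citealp{Terjek2025}]\label{thm:main}
For $p \in [1:3]$, we have
\[
\partial^p \Ell[\Xi\nabla,\dots,\Xi\nabla] = \bigl\langle (D_\xi \tau)^{\otimes p}, T^{(p)} \bigr\rangle,
\]
where $D_\xi \tau = [\xi_k \tau_k : k \in [1:l+1]]$ with $\tau_k = \rho(F_{k-1}) \rho(B_k)$, and $T^{(p)} \in (\R^{l+1})^{\otimes p}$ is the symmetric tensor with
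\begin{equation}\label{eq:T}
T^{(p)}_{k_1,\dots,k_p} = \sum_\pi w(P_\pi)\, w(Q_\pi) \cos(P_\pi,Q_\pi) \quad \text{for } k_1 \leq \dots \leq k_p,
\end{equation}
the sum being over the partitions $\pi$ of $[1:p]$.
\end{theorem}

Writing out \eqref{eq:T} reproduces the formulas of \citet{Terjek2025} factor by factor. The halves are the arrays denoted there by binomial symbols, whose $s$th lower entry carries the index $i_s$. For example, the summand of $\pi = 12$ is
\begin{multline*}
\frac{ \tr(\frac{1}{n} F_{k_1-1}^{\circ 2})^{\frac{1}{4}} \tr(\frac{1}{n} B_{k_2}^{\circ 2})^{\frac{1}{4}} \tr(\frac{1}{n} J_{k_1,k_2-1})^{\frac{1}{2}} }{ R(F_{k_1-1}^{\circ 2})^{\frac{1}{8}} R(B_{k_2}^{\circ 2})^{\frac{1}{8}} R(J_{k_1,k_2-1})^{\frac{1}{4}} }
\cos(P_{12},Q_{12}) \cos(F_{k_1-1}^{\circ 2}, B_{k_2}^{\circ 2})^{\frac{1}{4}} \\
\times \cos\bigl( C(\jj_{12}), C(u_1 \otimes v_2) \bigr)^{\frac{1}{2}}
\cos\bigl( C(\ff_1 \otimes \bb_2), C(v_1 \otimes u_2) \bigr)^{\frac{1}{2}}.
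\end{multline*}
The middle factor of \eqref{eq:weight} can be dropped when $X_1 = \dots = X_q$, and a summand containing $\jj_{rs}$ vanishes when $k_r = k_s$. The original list of cases thus arises as follows.
\begin{itemize}
\item For $p = 1$ we have $C(\bb_1) = C(u_1)$ and $C(\ff_1) = C(v_1)$, so $T^{(1)}_k = \tau_k \cos(F_{k-1},B_k)$.
\item For distinct layers, the rows of \eqref{eq:table} give the two summands of $T^{(2)}$ and the five summands of $T^{(3)}$, in their original order.
\item On the diagonal, only $1|2$ and $1|2|3$ survive.
\item For $k_1 = k_2 < k_3$ the survivors are $1|2|3$, $13|2$ and $1|23$, and for $k_1 < k_2 = k_3$ they are $1|2|3$, $13|2$ and $12|3$. The last two summands are equal each time, which explains the original factors of $2$. To see this, exchange $i_1$ and $i_2$ in the first case. In the second, exchange $i_2$ and $i_3$ and use that $\hh_{23}$ is then symmetric.
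\end{itemize}

The original statement lists four of the six orderings of three distinct layers, and we read it as covering all six. It also needs two corrections. First, in its last summand, the covariance paired with $C(\bb_3 \otimes \jj_{12})$ is printed with $f_{k_3-1}$ in place of $f_{k_2-1}$. The shapes then disagree in general, and \citet[Proposition~15]{Terjek2025} has the correct index.

Second, the numerator of the triple cosine is printed as $\tr(X_1 X_2 X_3)$. It has to be the entrywise sum of Definition~\ref{def:cos}, as the theorem fails with matrix products. Indeed, take $l = 1$, the ReLU, $\ell(z,y) = \exp(z-1)$, and let $m$ and all widths, layer matrices, inputs and gradient scales equal $1$. Then $\Ell(\theta + \varepsilon \Xi\nabla) = \exp(2\varepsilon + \varepsilon^2)$ near $\varepsilon = 0$, so the third coefficient is $20$. Every Gram matrix in the printed formula is the all ones matrix, so the printed triple cosine is $n$ and all other cosines, normalized traces and soft ranks are $1$. The two diagonal and six off-diagonal entries of $T^{(3)}$ then sum to $2 + 6(n^{1/4} + 2)$, which is $20$ only if $n = 1$.

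A simple rule generates \eqref{eq:table} and continues it to every $p$. Given a partition $\pi$ of $[1:p]$, let $\mathbf{g}_\pi$ be the mixed derivative of $\ell_i$ at $e = 0$ with respect to the shifts $e_{k_{\max S}}$, $S \in \pi$. Give level $0$ to the scalar $\langle \mathbf{g}_\pi, \bigotimes_{S \in \pi} u_{\max S} \rangle$. For each block $S = \{ s_1 > \dots > s_d \}$, give levels $1,\dots,d$ to the scalars
\begin{equation}\label{eq:levels}
\langle \jj_{s_2 s_1}, u_{s_2} \otimes v_{s_1} \rangle, \quad \dots, \quad
\langle \jj_{s_d s_{d-1}}, u_{s_d} \otimes v_{s_{d-1}} \rangle, \quad
\langle \ff_{s_d}, v_{s_d} \rangle.
\end{equation}
Let $P_\pi$ be the product of the scalars of even level and $Q_\pi$ the product of those of odd level, each written as a single inner product of tensor products.

\begin{proposition}[Coefficients of All Orders]\label{prop:all}
With these halves, Theorem~\ref{thm:main} holds for every $p \geq 1$ such that $\ell(\cdot,y)$ is $p$ times differentiable for all $y$.
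\end{proposition}

\section{Limitations and future directions}\label{conclusion}
Like the original theorem, our identities describe derivatives at the current parameter. They do not bound the Taylor remainder, which for a large step also reflects changes in the activation pattern, and so they do not establish the stability of any gradient scaling scheme. The proof uses that the network is locally linear in each layer matrix. A smooth activation adds terms involving its higher derivatives, and it would be natural to look for complementary halves for those terms as well.

\begin{thebibliography}{}

\bibitem[Andreyev and Beneventano, 2025]{Andreyevetal2025}
Andreyev, A. and Beneventano, P. (2025).
\newblock Edge of stochastic stability: Revisiting the edge of stability for {SGD}.
\newblock arXiv:2412.20553.

\bibitem[Botev et~al., 2017]{Botevetal2017}
Botev, A., Ritter, H., and Barber, D. (2017).
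\newblock Practical {G}auss-{N}ewton optimisation for deep learning.
\newblock In {\em International Conference on Machine Learning}.

\bibitem[Cohen et~al., 2021]{Cohenetal2021}
Cohen, J., Kaur, S., Li, Y., Kolter, J.~Z., and Talwalkar, A. (2021).
\newblock Gradient descent on neural networks typically occurs at the edge of stability.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Damian et~al., 2023]{Damianetal2023}
Damian, A., Nichani, E., and Lee, J.~D. (2023).
\newblock Self-stabilization: The implicit bias of gradient descent at the edge of stability.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Dyer and Gur-Ari, 2020]{Dyeretal2020}
Dyer, E. and Gur-Ari, G. (2020).
\newblock Asymptotics of wide networks from {F}eynman diagrams.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Haas et~al., 2026]{Haasetal2026}
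Haas, N., Gatine, F., Cosse, A.~M., and Bouraoui, Z. (2026).
\newblock Why deep {J}acobian spectra separate: Depth-induced scaling and singular-vector alignment.
\newblock arXiv:2602.12384.

\bibitem[Hardy, 2006]{Hardy2006}
Hardy, M. (2006).
\newblock Combinatorics of partial derivatives.
\newblock {\em The Electronic Journal of Combinatorics}, 13(1):R1.

\bibitem[Kornblith et~al., 2019]{Kornblithetal2019}
Kornblith, S., Norouzi, M., Lee, H., and Hinton, G. (2019).
\newblock Similarity of neural network representations revisited.
\newblock In {\em International Conference on Machine Learning}.

\bibitem[Lee and Jang, 2023]{Leeetal2023}
Lee, S. and Jang, C. (2023).
\newblock A new characterization of the edge of stability based on a sharpness measure aware of batch gradient distribution.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Pearlmutter, 1994]{Pearlmutter1994}
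Pearlmutter, B.~A. (1994).
\newblock Fast exact multiplication by the {H}essian.
\newblock {\em Neural Computation}, 6(1):147--160.

\bibitem[Singh et~al., 2021]{Singhetal2021}
Singh, S.~P., Bachmann, G., and Hofmann, T. (2021).
\newblock Analytic insights into structure and rank of neural network {H}essian maps.
\newblock arXiv:2106.16225.

\bibitem[Terj\'ek, 2025]{Terjek2025}
Terj\'ek, D. (2025).
\newblock Feature learning beyond the edge of stability.
\newblock arXiv:2502.13110.

\end{thebibliography}

\appendix

\section{Proofs and additional results}\label{proofs}

We first differentiate the loss of a single datapoint in rank one directions.

\begin{proposition}[Rank One Derivatives]\label{prop:rank_one}
Let $p \in [1:3]$ and $k_1 \leq \dots \leq k_p$. For arbitrary vectors $u_s \in \R^{m_{k_s}}$ and $v_s \in \R^{m_{k_s-1}}$, view $u_s \otimes v_s = u_s v_s^*$ as a direction in layer $k_s$. Then
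\[
\partial^p \ell_i[u_1 \otimes v_1, \dots, u_p \otimes v_p] = \sum_\pi P_\pi Q_\pi.
\]
\end{proposition}
\begin{proof}
We omit $i$. The activation has constant slope near each preactivation coordinate, and $\phi(s) = \phi'(s) s$ there. Near the given $\theta$ and $e = 0$, we therefore have $f_k = G_k(\theta_k f_{k-1} + e_k)$ with constant diagonal matrices $G_k$. So $N$ is locally affine in $e$. With $A_k = \partial_{e_k} N$ and $a_s = A_{k_s} u_s$, this gives
\begin{equation}\label{eq:pullback}
\ell'[a_s] = \langle \bb_s, u_s \rangle, \quad
\ell''[a_r,a_s] = \langle \hh_{rs}, u_r \otimes u_s \rangle, \quad
\ell'''[a_1,a_2,a_3] = \langle \zz, u_1 \otimes u_2 \otimes u_3 \rangle,
\end{equation}
where primes denote derivatives of $\ell(\cdot,y)$ at $N$. At $e = 0$ we have
\[
N = \theta_{l+1} G_l \theta_l \cdots G_1 \theta_1 x.
\]
In this product, the part to the left of $\theta_k$ is $A_k$, the part to its right is $f_{k-1}$, and the part strictly between $\theta_{k'}$ and $\theta_k$ is $j_{k,k'-1}^*$ for $k < k'$.

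For $S = \{ s_1 > \dots > s_d \}$, let $\partial_S$ denote the mixed derivative in the directions $u_s v_s^*$, $s \in S$. Applied to the product, it replaces each $\theta_{k_s}$ by $u_s v_s^*$, so
\begin{equation}\label{eq:cut}
\partial_S N = a_{s_1} \, \langle \jj_{s_2 s_1}, u_{s_2} \otimes v_{s_1} \rangle \cdots
\langle \jj_{s_d s_{d-1}}, u_{s_d} \otimes v_{s_{d-1}} \rangle \, \langle \ff_{s_d}, v_{s_d} \rangle.
\end{equation}
This includes repeated layers, for which both sides vanish: $N$ is linear in each layer matrix, and one of the $\jj$ is zero. By the chain rule,
\begin{align*}
\partial_1 \ell &= \ell'[\partial_1 N], \\
\partial_{12} \ell &= \ell''[\partial_1 N, \partial_2 N] + \ell'[\partial_{12} N], \\
\partial_{123} \ell &= \ell'''[\partial_1 N, \partial_2 N, \partial_3 N] + \ell''[\partial_2 N, \partial_{13} N] + \ell''[\partial_{12} N, \partial_3 N] + \ell''[\partial_1 N, \partial_{23} N] + \ell'[\partial_{123} N].
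\end{align*}
Substituting \eqref{eq:cut}, pulling out the scalars and applying \eqref{eq:pullback} turns these eight terms into the eight products $P_\pi Q_\pi$ of \eqref{eq:table}, in order.
\end{proof}

We now let $u_s$ and $v_s$ be the random vectors \eqref{eq:uv}. Complementarity is all that is needed to average a product of two halves.

\begin{proposition}[Complementary Halves]\label{prop:halves}
For any $p \geq 1$ and any complementary halves $P$ and $Q$, we have
\[
\E[PQ] = \tau_{k_1} \cdots \tau_{k_p} \, w(P)\, w(Q) \cos(P,Q).
\]
\end{proposition}
\begin{proof}
Write $\vert \alpha \vert = \Vert C(\alpha) \Vert^{\frac{1}{2}}$. Independent random tensors $\alpha,\beta$ of equal shape satisfy
\begin{equation}\label{eq:moment}
\E\bigl[ \langle \alpha, \beta \rangle^2 \bigr]
= \langle C(\alpha), C(\beta) \rangle
= \vert \alpha \vert^2 \vert \beta \vert^2 \cos(C(\alpha),C(\beta)).
\end{equation}
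If $\alpha$ depends on a single index and has Gram matrix $X$, taking an independent copy for $\beta$ gives $\vert \alpha \vert^4 = n^{-2} \Vert X \Vert^2 = \rho(X)^4$. In particular, $\vert u_s \vert \vert v_s \vert = \tau_{k_s}$.

Let $P = \langle \alpha, \beta \rangle$ be as in \eqref{eq:weight}, so that $\alpha$ has Gram matrix $X_1 \circ \dots \circ X_q$. The factors $\rho(X_c^{\circ q})^{4/q} = n^{-2/q} \Vert X_c^{\circ 2} \Vert_q$ cancel the denominator of the $q$-fold cosine:
\[
\Bigl( \prod_{c=1}^q \rho(X_c^{\circ q})^{\frac{4}{q}} \Bigr) \cos(X_1^{\circ 2},\dots,X_q^{\circ 2})
= n^{-2} \Vert X_1 \circ \dots \circ X_q \Vert^2 = \vert \alpha \vert^4.
\]
Hence $w(P) = \vert \alpha \vert \cos(C(\alpha),C(\beta))^{\frac{1}{2}}$, and \eqref{eq:moment} reads $\E[P^2]^{\frac{1}{2}} = w(P) \vert \beta \vert$. In the same way, $\E[Q^2]^{\frac{1}{2}} = w(Q) \vert \beta' \vert$ for $Q = \langle \alpha', \beta' \rangle$.

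The $p$ factors of $\beta$ are independent, so up to the order of the axes $C(\beta)$ is the tensor product of their covariances. Thus $\vert \cdot \vert$ is multiplicative over the factors of $\beta$, and likewise over those of $\beta'$. By complementarity, $\vert \beta \vert \vert \beta' \vert = \prod_s \vert u_s \vert \vert v_s \vert = \prod_s \tau_{k_s}$. It remains to substitute into $\E[PQ] = \E[P^2]^{\frac{1}{2}} \E[Q^2]^{\frac{1}{2}} \cos(P,Q)$. By the conventions of Definition~\ref{def:cos}, each of these identities also holds when a tensor in it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As rank one matrices span each layer, Proposition~\ref{prop:rank_one} with $p = 1$ says that $\nabla_{\theta_k} \ell_i = b_{k,i} \otimes f_{k-1,i}$. Hence $\nabla_{k_s} = \E[u_s \otimes v_s]$. For $k_1 \leq \dots \leq k_p$, multilinearity, the independence of $i,i_1,\dots,i_p$ and the two propositions give
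\[
\partial^p \Ell[\nabla_{k_1},\dots,\nabla_{k_p}]
= \E \, \partial^p \ell_i[u_1 \otimes v_1,\dots,u_p \otimes v_p]
= \sum_\pi \E[P_\pi Q_\pi]
= \tau_{k_1} \cdots \tau_{k_p} T^{(p)}_{k_1,\dots,k_p}.
\]
The two ends are symmetric in $k_1,\dots,k_p$, so they agree for all tuples of layers. Multiply by $\xi_{k_1} \cdots \xi_{k_p}$ and sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
For general $p$, the chain rule reads
\[
\partial_{[1:p]} \ell = \sum_\pi \ell^{(\vert \pi \vert)}[\partial_S N : S \in \pi].
\]
This follows by the usual induction \citep{Hardy2006}: a new derivative either falls on $\ell^{(\vert \pi \vert)}$ and opens a new block, or falls on some $\partial_S N$ and joins $S$. Formula \eqref{eq:cut} was derived for blocks of any size, and its scalars are those of \eqref{eq:levels}. As in \eqref{eq:pullback}, $\ell^{(\vert \pi \vert)}[a_{\max S} : S \in \pi]$ is the scalar of level $0$. So Proposition~\ref{prop:rank_one} holds for $p$. In a block $\{ s_1 > \dots > s_d \}$, the vector $u_{s_c}$ occurs once, on level $c-1$, and $v_{s_c}$ occurs once, on level $c$. These levels have opposite parity, so $P_\pi$ and $Q_\pi$ are complementary halves, and the proof of Theorem~\ref{thm:main} applies unchanged.
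\end{proof}

\end{document}
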